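\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that Optimal Grain Mixing is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of a truckload of wheat depends on its protein content, so a farmer can gain by blending grain from different bins. The grain mixing problem asks how to load a given fleet of trucks, one trip each, for the greatest profit under the price tables of a set of elevators. We give a simpler proof of the theorem of Noor, Yaw, Zhu, and Sheppard that its decision version is NP-complete. The reduction is a standard number partitioning argument of a few lines. It gives strong NP-completeness with a single elevator, and it does not need the elevator capacities that were introduced for the original proofs. A second short reduction, from $3$-dimensional matching, shows that the same holds when all trucks are identical.
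\end{abstract}

\noindent\textbf{Keywords:} grain mixing, blending, strong NP-completeness

\section{Introduction}
Wheat is sold by grade, and the grade of a load is largely determined by its protein content. A harvest is usually kept in several bins whose protein contents differ. By drawing on more than one bin, a farmer can lift a truckload into a better grade, but has to pay for the mixing. Choosing the loads, and the grain elevator that buys each one, is the grain mixing problem.

The NP-completeness of this problem is the main theorem of \citet{noor_np}. They give two reductions from $3$-dimensional matching ($3$-DM), in both of which a triple corresponds to two bins and an elevator. For this purpose they limit the amount that an elevator will buy, a constraint that they note is absent from the application. Much of their argument then goes into ruling out unintended blends and partly filled trucks.

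In this paper we prove the theorem by setting the profit target equal to an obvious upper bound on the revenue. A plan can reach this target only by selling all the grain and paying no costs, so there are no trade-offs to analyze. One elevator of unlimited capacity suffices. We also prove membership in NP, for prices given as tables. Theorem~\ref{thm:main} contains the complete proof. Theorem~\ref{thm:equal} is a supplement showing that the hardness does not depend on having trucks of different sizes.

\section{Background}
Most work on wheat blending is computational. \citet{haas} applied linear programming, \citet{bilgen} gave a mixed-integer model for blending and shipping, and \citet{li} designed a hybrid evolutionary algorithm. Evolutionary methods for the problem considered here were developed by \citet{noor_evo} and \citet{noor_sn}.

On the complexity side, the closest work is the report of \citet{noor_np}. The thesis of \citet{noor_thesis} also presents a hardness proof; our comparison is with the report. Its first reduction, from planar $3$-DM, assigns a route to each truck, although the problem's input gives a truck only a capacity. Its second uses protein values with distinct pairwise averages, a two-case estimate of load sizes, and an exchange argument for partly filled elevators.\footnote{That argument also uses $\delta\ge\beta$, where $\beta$ is the least gap between two protein values and $\delta$ is the least gap between two pairwise averages. Pairing each of the two closest bins with a third shows that in fact $\delta\le\beta/2$.} Membership in NP is asserted there without proof. We take only the problem from that report.

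Our methods come from packing and pooling. The packing argument in our first reduction is not new. It is the usual partition argument for the class-constrained multiple knapsack problem, which \citet{shachnai} proved NP-hard, in the case of one item type per knapsack. What we add is the observation that a mixing cost enforces this restriction. \citet{chung} and \citet{epstein} reduced $3$-Partition to related packing problems with splittable items. \citet{haugland} proved hardness of the pooling problem from both two-bin packing and exact cover by $3$-sets, and our second reduction has the familiar exact cover layout, with one object for each element and one for each triple. Fixing the discrete choices and solving a linear program, as we do for membership in NP, is also standard; see \citet{boland} for its use in pooling.

\section{Grain Mixing Problem}
\subsection{A Simple Example}\label{sec:example}
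Suppose that four bins hold $3$ bushels each. Three of them have $14\%$ protein and the fourth has $10\%$. A truck carries up to $4$ bushels, mixing and delivery are free, and the elevator pays according to Table~\ref{tab:price}.

\begin{table}[ht]
\centering
\caption{Prices for the example and for Theorem~\ref{thm:equal}}
\label{tab:price}
\medskip
\begin{tabular}{|c|c|}
\hline
\textbf{Protein content} & \textbf{Price per bushel}\\ \hline
below $13\%$ & \$3\\ \hline
at least $13\%$ & \$6\\ \hline
\end{tabular}
\end{table}

Sending each bin in its own truck earns $9\cdot\$6+3\cdot\$3=\$63$. Instead, we can load each $14\%$ bin together with one bushel of the $10\%$ grain. This makes three loads of exactly $13\%$ protein, earns $12\cdot\$6=\$72$, and saves a truck.

\subsection{Problem Definition}
We use the problem of \citet{noor_np}, written as a decision problem.

\medskip
\noindent Input:
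\begin{itemize}
\item A set $B$ of bins. Bin $b$ has a capacity (the grain it holds), a protein content $p_b$, and a delivery cost for each elevator. Every two distinct bins have a mixing cost.
\item A set $R$ of trucks, each with its own capacity.
\item A set $M$ of elevators, each with a capacity and a price table. The table divides the protein values into finitely many intervals, which may be single points, and lists a price per bushel for each.
\item A profit target $K$.
\end{itemize}
The data are rational numbers, and capacities and costs are nonnegative. We also allow infinite costs and unlimited elevator capacities. An unlimited capacity has the same effect as a capacity equal to the total amount of grain.

A \emph{plan} loads some of the trucks from the bins and sends each loaded truck, once, to one elevator, respecting all capacities. A load is priced by its weighted average protein content. The truck pays the mixing cost of every pair of bins, and the delivery cost of every bin, from which it draws. The Grain Mixing (GM) problem asks whether some plan has profit, that is, total revenue minus total cost, at least $K$.

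The original definition leaves some details of this accounting open, and our choices are not essential. The proofs below also apply if a truck may draw from at most two bins, if costs are charged per bushel, or if a mixed load pays only the largest of its delivery costs.

\section{Complexity Proofs}
We reduce from two classical problems. Only the first is needed for the main theorem.

\begin{definition}[Number partitioning]
Given positive integers $a_1,\dots,a_n$, $S$, and $k\le n$ with $a_1+\dots+a_n=kS$, decide whether the $a_i$ can be divided into $k$ groups, each of sum $S$.
\end{definition}

\begin{definition}[$3$-DM]
Given disjoint sets $X,Y,Z$ of size $\alpha$ and a set of triples $T\subseteq X\times Y\times Z$, decide whether $T$ contains a matching of size $\alpha$, that is, $\alpha$ triples no two of which share an element. The instance is \emph{planar} if its incidence graph, which joins each triple to its three elements, is planar.
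\end{definition}

Number partitioning is NP-complete already for $k=2$ \citep{karp}. It contains $3$-Partition, so it is \emph{strongly} NP-complete: it stays NP-complete when its numbers are written in unary \citep[problem SP15]{garey}. The $3$-DM problem is NP-complete \citep{karp}, even for planar instances \citep{dyer}.

\begin{theorem}\label{thm:main}
The grain mixing problem is NP-complete. It is strongly NP-complete even with a single elevator of unlimited capacity and no delivery costs.
\end{theorem}

\begin{proof}
From an instance of number partitioning, build the following GM instance:
\begin{itemize}
\item There are $k$ bins, each holding $S$ bushels at $10\%$ protein. Every mixing cost is $1$.
\item There are $n$ trucks, with capacities $a_1,\dots,a_n$.
\item One elevator of unlimited capacity pays \$1 per bushel for any grain. Delivery is free.
\end{itemize}
We claim that \emph{a profit of at least $K=kS$ is possible if and only if the partition exists.}

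\medskip
\noindent\textbf{If part:} Fill truck $i$ from bin $j$ whenever $a_i$ is in group $j$. This sells $kS$ bushels at no cost.

\medskip
\noindent\textbf{Only If part:} The bins hold $kS$ bushels in total, and the trucks have room for exactly that much. So a plan with profit at least $kS$ empties every bin, fills every truck, and pays no mixing cost. Truck $i$ therefore takes all its $a_i$ bushels from a single bin. Grouping the trucks by their bins gives $k$ groups of sum $S$.

\medskip
The construction takes polynomial time whether the numbers are in binary or in unary, so GM is strongly NP-hard.

\medskip
\noindent\textbf{Membership in NP:} A certificate names, for each loaded truck $r$, the nonempty set $B_r$ of bins it draws from, its elevator, and the interval of that elevator's table containing its protein content. This fixes all prices and costs, and we reject if a cost is infinite. The remaining unknowns are the quantities $q_{br}>0$ for $b\in B_r$. The capacities and the profit target are linear inequalities in them. So are the protein conditions: a lower endpoint $u$ requires $\sum_{b\in B_r}(p_b-u)q_{br}\ge0$, an upper endpoint requires the reverse, and an open endpoint makes the inequality strict. Replace each strict inequality $g>0$ by $g\ge\epsilon$, and maximize $\epsilon$ subject to $\epsilon\le1$. Suitable quantities exist exactly when this linear program is feasible with a positive optimum. Since linear programs can be solved in polynomial time \citep{khachiyan}, GM is in NP.
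\end{proof}

This completes the proof of the theorem of \citet{noor_np}. The next reduction is independent of the first. It uses identical trucks, and its profits come from blending, as in Section~\ref{sec:example}.

\begin{theorem}\label{thm:equal}
The grain mixing problem with a single elevator of unlimited capacity and no delivery costs remains strongly NP-complete when every bin holds $3$ bushels, every truck has capacity $4$, the prices are those of Table~\ref{tab:price}, every mixing cost is $0$ or $1$, and the pairs of bins with mixing cost $0$ form a planar graph.
\end{theorem}

\begin{proof}
Membership in NP was shown above. From an instance of planar $3$-DM, build the following GM instance, with the capacities, prices, and free delivery of the statement:
\begin{itemize}
\item Each of the $3\alpha$ elements has a bin at $14\%$ protein, and each triple has a bin at $10\%$.
\item The mixing cost is $0$ between a triple and each of its three elements, and $1$ for all other pairs. Thus the pairs of cost $0$ form the incidence graph.
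\item There are $|T|+2\alpha$ trucks, and $K=63\alpha+9|T|$.
\end{itemize}
This takes polynomial time, even in unary. We claim that \emph{a profit of at least $K$ is possible if and only if there is a matching of size $\alpha$.}

\medskip
\noindent\textbf{If part:} Blend the bin of each matching triple with its three element bins as in Section~\ref{sec:example}, earning \$72 with three trucks. Send every other triple bin in its own truck, earning \$9. This uses $3\alpha+(|T|-\alpha)$ trucks and earns $72\alpha+9(|T|-\alpha)=K$ at no cost.

\medskip
\noindent\textbf{Only If part:} A load with $h$ bushels from element bins and $\ell$ bushels from triple bins earns $6(h+\ell)$ if $h\ge3\ell$, and $3(h+\ell)$ otherwise. Hence
\[
\text{revenue of the load}\le 7h+3\ell,\qquad\text{with equality only if $h=0$ or $h=3\ell$.}
\]
Summing over the trucks bounds the total revenue by $7\cdot9\alpha+3\cdot3|T|=K$. So a plan with profit at least $K$ empties every bin, has $h=0$ or $h=3\ell$ in every truck, and pays no mixing cost. In particular, a truck that draws from more than one bin draws from just one triple and one of its elements.

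The element bins therefore occupy at least $3\alpha$ trucks. This leaves at most $|T|-\alpha$ trucks with $h=0$, each drawing from at most one bin. Thus at least $\alpha$ triple bins are shipped entirely in trucks with $h=3\ell$. The $3$ bushels of such a triple travel with $9$ bushels from its three element bins, which is everything those bins hold. Since different triples use different trucks, no two of these triples share an element, and we have a matching of size $\alpha$.
\end{proof}

\section{Conclusion}
Grain mixing is hard for an elementary reason: filling every truck and emptying every bin without mixing is already a number partitioning problem. This gives a short proof of the theorem of \citet{noor_np}, in the strong sense and without elevator capacities. The reduction from $3$-DM extends the result to identical trucks, using two protein levels and one price threshold. Both reductions use the fact that the fleet is part of the input, and they do not address a variant with an unlimited number of trips.

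\end{document}
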